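\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Sharp Dimension-Independent Second Law of Entanglement Dynamics for Arbitrary Units of Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the non-asymptotic second law of entanglement dynamics, a cycle of dilution and distillation with small errors gains at most a constant number of ebits. We determine how much of this law survives when the ebit is replaced by an arbitrary entangled state, pure or mixed, of finite or infinite dimension. If the state is at trace distance $\delta>0$ from the separable states, then local operations and classical communication cannot turn $n$ copies into $m\geq n$ copies with fidelity above $4nm/(n+m)^2+C(n\delta^2)^{-1/3}$, where $C$ is an absolute constant. One explicit pure state of infinite entanglement entropy attains the leading term asymptotically, at every ratio $m/n$. With this state as the unit, the strong converse form of the second law fails. With the ebit as the unit, we prove that it holds for every state, with no assumption on dimension, energy, or entropy.
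\end{abstract}

\section{Introduction}

Entanglement is usually counted in ebits. The entanglement cost of a state is the number of ebits per copy needed to prepare it by local operations and classical communication (LOCC), and its distillable entanglement is the number that can be recovered \cite{BDSW}. The second number cannot exceed the first. Wilde \cite{Wilde} gave this second law a non-asymptotic form: if dilution and distillation have errors $\varepsilon_1$ and $\varepsilon_2$, and $\varepsilon'=(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2<1$, then the cycle gains at most $\log_2\frac{1}{1-\varepsilon'}$ ebits. No dimension enters this bound.

The proof views the cycle as a way of making more ebits out of fewer. Wilde observed that the argument extends whenever there is a golden unit on which a one-shot converse bound can be evaluated exactly. Takagi, Regula, and Wilde \cite{TRW} carried this out for pure units whose min- and max-relative entropies of resource coincide. Most entangled states are not of this kind. What is the best second law that holds for \emph{every} choice of unit? Equivalently, how well can LOCC turn $n$ copies of a known entangled state $\omega$ into $m>n$ copies?

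Several cases are understood. In finite dimension, exact copying is impossible \cite{YHHS}, and for a fixed $\omega$ the generalized quantum Stein's lemma \cite{BP,HY,Lami} forces the fidelity to zero at every fixed ratio $m/n>1$. For finite-dimensional pure states, the second-order behavior is also known \cite{KH}. These conclusions are not uniform in $\omega$. In infinite dimension, the rate bounds of \cite{FLTP} require an entanglement measure that is finite on $\omega$. Some argument is needed even at vanishing error, because general resource theories can contain states that replicate without limit \cite{KY}.

In this paper, we answer the question for the worst-case unit. Theorem~\ref{thm:main} bounds the fidelity by $4nm/(n+m)^2$ plus a correction that depends only on $n$ and on the distance of $\omega$ from the separable states. Theorem~\ref{thm:example} constructs an infinite-dimensional pure state that attains the leading term as $n\to\infty$. For instance, a large stock of this state can be doubled with fidelity approaching $8/9$, and no entangled state does better. Wilde's additive correction must therefore become a multiplicative one, and Corollary~\ref{cor:cycle} gives the optimal factor for each pair of errors with $\varepsilon_1+\varepsilon_2<1$.

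Wilde also asked whether the strong converse distillable entanglement is at most the strong converse entanglement cost. In finite dimension, this follows from the generalized Stein's lemma \cite{TRW}, and the cost is now known to obey a strong converse there \cite{Schmitt,Wyderka,PG}. Theorem~\ref{thm:strong} proves the inequality, in ebits, for all states on separable Hilbert spaces. Our example shows that it is false for general units.

We first fix definitions and prove the main bound in three parts, by reducing it to an inequality for sums of independent random variables. We then give the example, pass to the asymptotic regime, and find the sharp bound when errors are measured in trace distance.

\section{Definitions}

All Hilbert spaces have finite or countable dimension. The fidelity is $F(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1^2$. The Bures angle $\arccos\sqrt F$ is a metric that does not increase under channels. Let SEP be the trace-norm closed convex hull of the product states of Alice and Bob, and set
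\begin{equation}
\delta(\omega)\coloneqq\inf_{\sigma\in\mathrm{SEP}}\tfrac12\|\omega-\sigma\|_1 .
\end{equation}
A state is entangled exactly when $\delta(\omega)>0$. Our converse bounds use only one property of an LOCC channel $\mathcal L$: the channel $\mathcal L\otimes\mathrm{id}$ preserves SEP for every bipartite ancilla.

The optimal fidelity of replication is
\begin{equation}
F_\omega(n,m)\coloneqq\sup_{\mathcal L\in\mathrm{LOCC}}F(\mathcal L(\omega^{\otimes n}),\omega^{\otimes m}).
\end{equation}
It is non-decreasing in $n$ and non-increasing in $m$. The one-shot yield and cost of a state $\rho$ in the unit $\omega$ are
\begin{align}
E_D^\varepsilon(\rho|\omega)&\coloneqq\sup\{m: F(\mathcal L(\rho),\omega^{\otimes m})\geq1-\varepsilon\text{ for some }\mathcal L\in\mathrm{LOCC}\},\\
E_C^\varepsilon(\rho|\omega)&\coloneqq\inf\{n: F(\mathcal L(\omega^{\otimes n}),\rho)\geq1-\varepsilon\text{ for some }\mathcal L\in\mathrm{LOCC}\},
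\end{align}
with $\inf\emptyset=\infty$. Let $\Phi^d$ denote the maximally entangled state of Schmidt rank $d$. For $\omega=\Phi^2$, these are the quantities of \cite{Wilde} up to rounding.

To truncate, let each party project onto the first $j$ basis vectors, prepare the first basis vector if the projection fails, and then depolarize the $j$-dimensional result with probability $1/j$. Call this local channel $\mathcal T_j$. For every state $\omega$, the state $\mathcal T_j(\omega)$ has full rank on $\mathbb C^j\otimes\mathbb C^j$ and converges to $\omega$ in trace norm.

We need two facts from probability. The first is that, for real random variables $U$ and $V$,
\begin{equation}
\Pr[U>t]\leq\Pr[V>t]+\eta\ \ \forall t
\quad\Longrightarrow\quad
\Pr[U>V]\leq\eta\ \text{ under some coupling}.
\label{eq:coupling}
\end{equation}
To see this, evaluate the quantile functions of $U$ and $V$ at $w-\eta \bmod 1$ and at $w$, with $w$ uniform on $(0,1)$. The second is Finner's inequality \cite{Finner}. If each event $\mathcal E_i$ is determined by a subset of a family of independent random variables, and each variable belongs to at most $N$ of these subsets, then
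\begin{equation}
\Pr\Big[\bigcap\nolimits_i\mathcal E_i\Big]\leq\prod\nolimits_i\Pr[\mathcal E_i]^{1/N}.
\label{eq:finner}
\end{equation}
Finally, we write
\begin{equation}
f(r)\coloneqq\frac{4r}{(1+r)^2},\qquad \ell(x)\coloneqq\frac1{1+e^{-x}},
\end{equation}
and $\{K\geq c\}$ denotes the spectral projection of a Hermitian operator $K$ onto $[c,\infty)$.

\section{Second law for an arbitrary unit in the non-asymptotic regime}

Our main result limits the replication of every entangled state:

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every entangled state $\omega$ and all integers $m\geq n\geq1$,
\begin{equation}
F_\omega(n,m)\leq\frac{4nm}{(n+m)^2}+\frac{C}{(n\,\delta(\omega)^2)^{1/3}}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{remark}
Some dependence on $\delta(\omega)$ is unavoidable, because separable states can be replicated arbitrarily well. Nothing else about $\omega$ enters. It may be bound entangled, or it may have infinite distillable entanglement.
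\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $\delta=\delta(\omega)$, $r=m/n$, and $\nu=(n\delta^2)^{1/3}$. By enlarging $C$, we may assume that $\nu$ exceeds any given absolute constant. All constants in $O(\cdot)$ are absolute.

\emph{Part 1: truncation and blocks.}
Let $\omega_j=\mathcal T_j(\omega)$. Data processing gives
\begin{equation}
F(\mathcal T_j^{\otimes m}(\mathcal L(\omega_j^{\otimes n})),\omega_j^{\otimes m})\geq F(\mathcal L(\omega_j^{\otimes n}),\omega^{\otimes m}).
\end{equation}
The right side tends to $F(\mathcal L(\omega^{\otimes n}),\omega^{\otimes m})$, and $\delta(\omega_j)\to\delta(\omega)$. So we may assume that $\omega$ is finite dimensional and has full rank. Since $f(r)\leq4/r$ and outputs can be discarded, we may also assume that $m\leq\nu^2n$. Set
\begin{equation}
b=\lceil n/\nu\rceil,\qquad N=\lceil n/b\rceil,\qquad M=\lfloor m/b\rfloor,\qquad R=M/N .
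\end{equation}
Then $b\leq2n/\nu$, and
\begin{equation}
b\delta^2\geq\nu^2,\qquad N\leq\nu+1,\qquad M\leq\nu^3,\qquad r\geq R\geq\frac{m-b}{n+b}\geq r\Big(1-\frac4\nu\Big).
\label{eq:params}
\end{equation}
As $f$ is a Lipschitz function of $\ln r$, we have $f(R)=f(r)+O(1/\nu)$. If $R\leq1$, then $f(r)=1-O(1/\nu)$ and there is nothing to prove. Assume that $M>N$, and put $\rho=\omega^{\otimes b}$. Since $F_\omega(n,m)\leq F_\rho(N,M)$, it suffices to show that every LOCC channel $\mathcal L$ satisfies
\begin{equation}
F(\mathcal L(\rho^{\otimes N}),\rho^{\otimes M})\leq f(R)+O(1/\nu).
\label{eq:goal}
\end{equation}

\emph{Part 2: reduction to random variables.}
For a Hermitian operator $K$ on a finite-dimensional bipartite system, let $h(K)\coloneqq\max_{\sigma\in\mathrm{SEP}}\Tr[K\sigma]$. Let $\overline K$ be its complex conjugate in fixed local bases, and let $K^{[k]}\coloneqq(K\otimes\overline K)^{\otimes k}$. For $K\geq0$, define
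\begin{equation}
H(K)\coloneqq\lim_{k\to\infty}h(K^{[k]})^{1/2k}=\sup_k h(K^{[k]})^{1/2k}.
\label{eq:H}
\end{equation}
The limit exists and equals the supremum because $h$ is supermultiplicative. The function $H$ is homogeneous, monotone, and invariant under conjugation. It satisfies
\begin{equation}
h(K)\leq H(K)\leq\|K\|,\qquad H(\mathcal L^\dagger(K))\leq H(K),
\label{eq:Hmono}
\end{equation}
where the last inequality holds because $(\mathcal L\otimes\overline{\mathcal L})^{\otimes k}$ preserves SEP. Proposition~\ref{prop:H} below shows that, for $K,L\geq0$,
\begin{equation}
H(K\otimes L)\leq H(K)H(L),\qquad H(K+L)\leq H(K)+H(L),
\label{eq:Hmult}
\end{equation}
and that, for Hermitian $W$ with $\|W\|\leq1$ and $h(W)\leq0$,
\begin{equation}
H(I+tW)\leq1+2t^2\qquad\forall t\in[0,1].
\label{eq:Hfaith}
\end{equation}

Proposition~\ref{prop:spectrum} associates to $\rho$ an operator $T>0$ with $H(T)=1$ and a real random variable $X$. Let $Y$ be the outcome of measuring $\ln T$ on $\rho$, and let $S_k$ be a sum of $k$ independent copies of $X$. The proposition states that, for all $y,z\in\mathbb R$, all $k\geq 1$, and all $0\leq Q\leq I$,
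\begin{align}
\Tr[Q\rho^{\otimes k}]&\leq\E\,\ell(S_k-y)+e^yH(Q),\label{eq:test}\\
\E\,\ell(X-y)&\leq\E\,\ell(Y-z)+e^{z+1-y}.\label{eq:XY}
\end{align}

We draw three consequences. Put $a=5\ln\nu$, $\eta=e^{-a}$, and $g=b\delta^2/32$. For large $\nu$, \eqref{eq:params} gives
\begin{equation}
g\geq(N+3)(3a+1).
\label{eq:g}
\end{equation}
We repeatedly use the bounds $\mathbf 1\{x>a\}-\eta\leq\ell(x)\leq\mathbf 1\{x>-a\}+\eta$.

First, \eqref{eq:XY} with $y=t+2a+1$ and $z=t+a$ gives $\Pr[X>t+3a+1]\leq\Pr[Y>t]+3\eta$ for all $t$. By \eqref{eq:coupling}, we can couple $X$ and $Y$ so that
\begin{equation}
\Pr[X>Y+3a+1]\leq3\eta .
\label{eq:c1}
\end{equation}

Second, $X$ is large with high probability. By the minimax theorem, there is an operator $0\leq\Lambda\leq I$ with $\Tr[\Lambda\omega]-h(\Lambda)=\delta$. Put $W=\Lambda-h(\Lambda)I$ and $G=(I+tW)/(1+2t^2)$ with $t=\delta/8$. Then $H(G)\leq1$ by \eqref{eq:Hfaith}. Since $(1+x)^{-1}\leq1-x+2x^2$ for $|x|\leq1/2$,
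\begin{equation}
\Tr[\omega G^{-1}]\leq e^{4t^2-t\delta}=e^{-\delta^2/16}.
\end{equation}
The projection $Q=\{G^{\otimes b}\geq e^g\}$ has $H(Q)\leq e^{-g}$ by \eqref{eq:Hmult}, and $\Tr[Q\rho]\geq1-e^{-g}$ by Markov's inequality. Now \eqref{eq:test} with $k=1$ and $y=g-a$ gives
\begin{equation}
\Pr[X\leq g-2a]\leq3\eta .
\label{eq:c2}
\end{equation}

Third, measure $\ln T^{\otimes M}$. Let $p$ be the distribution of the outcome for the actual output $\mathcal L(\rho^{\otimes N})$, and let $p'$ be the distribution for the target $\rho^{\otimes M}$. Set
\begin{equation}
P(t)\coloneqq\sum_{x<t}p(x),\qquad P'(t)\coloneqq\sum_{x\leq t}p'(x).
\end{equation}
Note that only the first sum excludes $t$. The operator $Q=\mathcal L^\dagger(\{T^{\otimes M}\geq e^t\})$ has $H(Q)\leq e^{-t}$, by \eqref{eq:Hmono} and \eqref{eq:Hmult}. So \eqref{eq:test} with $k=N$ and $y=t-a$ gives
\begin{equation}
\Pr[S_N\leq t-2a]\leq P(t)+2\eta .
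\label{eq:c3}
\end{equation}

\emph{Part 3: the classical bound.}
Take $M$ independent copies $(X_i,Y_i)$ of the coupled pair. Then $p'$ is the law of $Y_1+\cdots+Y_M$. By \eqref{eq:g}, \eqref{eq:c1}, and \eqref{eq:c2}, outside an event of probability at most $6M\eta$ we have
\begin{equation}
X_i\leq Y_i+3a+1\quad\text{and}\quad Y_i>g-5a-1\geq N(3a+1)+2a\qquad\forall i .
\end{equation}
Suppose that these inequalities hold and that $\sum_iY_i\leq t$. Since $M>N$, any $N$ of the $Y_i$ sum to at most $t-N(3a+1)-2a$. Hence any $N$ of the $X_i$ sum to at most $t-2a$. Apply \eqref{eq:finner} to the $M$ cyclic intervals of length $N$ in $\{1,\ldots,M\}$. This gives
\begin{equation}
P'(t)\leq\Pr[S_N\leq t-2a]^{R}+6M\eta\leq P(t)^R+8M\eta\leq P(t)^R+\kappa,\qquad\kappa\coloneqq8\nu^{-2}.
\label{eq:cdf}
\end{equation}
The second inequality uses \eqref{eq:c3} and the fact that $v\mapsto v^R$ is $M$-Lipschitz on $[0,1]$.

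Assign to each outcome $x$ its rank $u=P(x)$. For all $v\in[0,1]$,
\begin{equation}
\Pr\nolimits_p[u\leq v]\geq v,\qquad\Pr\nolimits_{p'}[u\leq v]\leq v^R+\kappa .
\label{eq:rank}
\end{equation}
The first inequality holds because the intervals $[P(x),P(x)+p(x))$ tile $[0,1)$. The second is \eqref{eq:cdf} at the largest outcome $t$ with $P(t)\leq v$.

The weight $w=u^{(R-1)/2}+\sqrt\kappa$ is increasing in $u$, and $w^{-1}\leq\kappa^{-1/2}$. Thus \eqref{eq:rank} implies
\begin{align}
\E_p[w]&\leq\int_0^1v^{(R-1)/2}\,dv+\sqrt\kappa=\frac2{R+1}+\sqrt\kappa,\\
\E_{p'}[w^{-1}]&\leq\int_0^1v^{-(R-1)/2}Rv^{R-1}\,dv+\sqrt\kappa=\frac{2R}{R+1}+\sqrt\kappa .
\end{align}
By data processing and the Cauchy--Schwarz inequality,
\begin{equation}
F(\mathcal L(\rho^{\otimes N}),\rho^{\otimes M})\leq\Big(\sum_x\sqrt{p(x)p'(x)}\Big)^2\leq\E_p[w]\,\E_{p'}[w^{-1}]\leq f(R)+2\sqrt\kappa+\kappa .
\end{equation}
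This proves \eqref{eq:goal}.
\end{IEEEproof}

\medskip

It remains to prove the two propositions. Pairing a test with its conjugate to obtain a multiplicative substitute for $h$ is the subject of \cite{Conj}, which proves an exact multiplicativity theorem. See also the account of Nilsson's dimension-independent parallel repetition theorem in \cite{CEMI}. We claim no novelty for this tool, and we include a direct proof of the regularized form that we need.

\begin{proposition}\label{prop:H}
The function $H$ satisfies \eqref{eq:Hmult} and \eqref{eq:Hfaith}. Moreover, if $\sigma>0$ satisfies $\Tr[K\sigma]\leq H(K)$ for all $K\geq0$, then so does $\sigma^{\otimes N}$ for every $N$.
\end{proposition}

\begin{IEEEproof}
Let $\phi$ be a pure state on $A_1A_2B_1B_2$ that is a product between Alice and Bob. Let $\phi_i$ be its marginal on $A_iB_i$, and let $K$ and $L$ be Hermitian operators on $A_1B_1$ and $A_2B_2$. In Schmidt bases for the cut between $A_1B_1$ and $A_2B_2$, we have $\langle K\otimes L\rangle_\phi=\sum_{i,j}\sqrt{\lambda_i\lambda_j}K_{ij}L_{ij}$. The Cauchy--Schwarz inequality gives
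\begin{equation}
\langle K\otimes L\rangle_\phi^2\leq\Tr[(K\sqrt{\phi_1})^2]\,\Tr[(L\sqrt{\phi_2})^2].
\label{eq:reflect}
\end{equation}
Each factor on the right obeys two bounds:
\begin{equation}
\Tr[(K\sqrt{\phi_1})^2]\leq\min\{h(K\otimes\overline K),\ \Tr[K^2\phi_1]\}.
\label{eq:twobounds}
\end{equation}
Indeed, the left side is the expectation of $K\otimes\overline K$ in the canonical purification of $\phi_1=\phi_{A_1}\otimes\phi_{B_1}$, which is again a product between Alice and Bob. The other bound follows from $\sqrt{\lambda_i\lambda_j}\leq(\lambda_i+\lambda_j)/2$.

\emph{Proof of \eqref{eq:Hmult}.}
For $K,L\geq0$, these inequalities give $h(K^{[k]}\otimes L^{[k]})^2\leq h(K^{[2k]})h(L^{[2k]})$. Taking roots proves submultiplicativity. Next expand $(K+L)^{[k]}$. A term with $j$ factors $K$ or $\overline K$ has $h\leq H(K)^jH(L)^{2k-j}$. Summing gives $h((K+L)^{[k]})\leq(H(K)+H(L))^{2k}$.

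\emph{Proof of \eqref{eq:Hfaith}.}
For all sufficiently small $t$, the operator $I+tW$ is a multiple of a separable state \cite{ZHSL}. For such an operator $K$ and any $L\geq 0$, one has $h(K\otimes L)\leq h(K)h(L)$, because $\Tr_1[(K\otimes I)\phi]$ is separable with trace at most $h(K)$; this is as in \cite{HM}. So $H(I+tW)=h(I+tW)\leq1$ for small $t$. It now suffices to deduce the claim at $5t/4$ from the claim at $t\leq4/5$.

Put $K=I+tW$, $L=I+2tW$, and $z=1+2t^2\geq H(K)$. Let $S$ contain each of $2k$ positions independently with probability $3/4$. Then
\begin{equation}
(I+\tfrac54tW)^{[k]}=(\tfrac34K+\tfrac14L)^{[k]}=\E_S[K_S\otimes L_{S^c}],
\end{equation}
where the subscripts denote tensor products over the given positions, conjugated in the even ones. By \eqref{eq:reflect} and \eqref{eq:twobounds}, $\langle K_S\otimes L_{S^c}\rangle_\phi^2\leq z^{2|S|}\langle L_{S^c}^2\rangle_\phi$ for every pure product state $\phi$. Averaging over $S$ and using convexity of the square gives
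\begin{equation}
h\big((I+\tfrac54tW)^{[k]}\big)^2\leq h\big((\tfrac34z^2I+\tfrac14L^2)^{[k]}\big).
\end{equation}
Since $\frac34z^2I+\frac14L^2\leq K+(4t^2+3t^4)I$, we obtain
\begin{equation}
H(I+\tfrac54tW)^2\leq1+6t^2+3t^4\leq\big(1+2(\tfrac54t)^2\big)^2 .
\end{equation}

\emph{Proof of the last claim.}
Let $T>0$ with $H(T)=1$, and let $\tau_k$ be a separable state attaining $h(T^{[k]})$. Both SEP and $T^{[k]}$ are invariant under permuting the $k$ pairs, and under conjugating while swapping the members of every pair. By averaging, we take $\tau_k$ to be invariant as well. The state
\begin{equation}
\widetilde\tau_k=(T^{[k]})^{1/2}\,\tau_k\,(T^{[k]})^{1/2}/h(T^{[k]})
\end{equation}
then has a common marginal $\xi_k$ in the odd positions, and the marginal $\overline{\xi_k}$ in the even ones. Let $\xi_T$ be the limit of $\xi_k$ along a free ultrafilter, the same one for all $T$. Put $\sigma_T=T^{-1/2}\xi_TT^{-1/2}$, so that $\Tr[T\sigma_T]=1$.

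Take such operators $T_1,\ldots,T_N$, with tensor product $\mathbf T$. For $K\geq0$ on the joint system and $s>0$, let $J=I+s\mathbf T^{-1/2}K\mathbf T^{-1/2}$. Evaluating $(\mathbf T+sK)^{[k]}$ in the separable state $\bigotimes_i\tau_{i,k}$ and applying Jensen's inequality gives
\begin{equation}
\frac{h((\mathbf T+sK)^{[k]})}{\prod_ih(T_i^{[k]})}\geq\Tr\Big[J^{[k]}\bigotimes_i\widetilde\tau_{i,k}\Big]\geq\exp\Big(2k\Tr\Big[(\ln J)\bigotimes_i\xi_{i,k}\Big]\Big).
\end{equation}
Take roots and limits, and use \eqref{eq:Hmult}, to get
\begin{equation}
\exp\Tr\Big[(\ln J)\bigotimes_i\xi_{T_i}\Big]\leq H(\mathbf T+sK)\leq1+sH(K).
\end{equation}
The derivative at $s=0$ gives $\Tr[K\bigotimes_i\sigma_{T_i}]\leq H(K)$.

Finally, let $K>0$, and replace the factors in $\Tr[K\sigma^{\otimes N}]$ one at a time. At step $i$, contracting $K$ with the other current factors leaves an operator $K_i>0$. With $T_i=K_i/H(K_i)$, we have $\Tr[K_i\sigma]\leq H(K_i)=\Tr[K_i\sigma_{T_i}]$. So replacing the $i$th factor by $\sigma_{T_i}$ does not decrease the trace. After $N$ steps we obtain $\Tr[K\sigma^{\otimes N}]\leq H(K)$. This extends to $K\geq0$ because $H(K+sI)\leq H(K)+s$.
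\end{IEEEproof}

\medskip

In the next proposition, $T$ solves the variational problem for a measured relative entropy \cite{BFT}, and $X$ is a Nussbaum--Szko{\l}a log-likelihood ratio \cite{NS}. The resolvent formula is the one behind Kosaki's expression for relative entropy \cite{Kosaki}. The idea of requiring tensor stability of both the tests and their dual operators appears in \cite{FFF}.

\begin{proposition}\label{prop:spectrum}
For every finite-dimensional bipartite state $\rho>0$, there are an operator $T>0$ with $H(T)=1$ and a real random variable $X$ such that \eqref{eq:test} and \eqref{eq:XY} hold. Moreover, $\E\,e^{-Y}\leq1$.
\end{proposition}

\begin{IEEEproof}
Let $T$ maximize $\Tr[\rho\ln T]-H(T)$ over $T>0$. A maximizer exists because $\rho>0$, $H$ is continuous by \eqref{eq:Hmono} and \eqref{eq:Hmult}, and $H(T)\geq\Tr[T]/\Tr[I]$. Rescaling $T$ shows that $H(T)=1$. For $K\geq0$ and $s>0$, optimality gives $\Tr[\rho(\ln(T+sK)-\ln T)]\leq sH(K)$. Hence $\Tr[K\sigma]\leq H(K)$, where
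\begin{equation}
\sigma\coloneqq\int_0^\infty(T+s)^{-1}\rho\,(T+s)^{-1}ds=\int_{\mathbb R}e^{-x}B_x\rho B_x\,dx>0,\qquad B_x\coloneqq\ell(x-\ln T).
\end{equation}
In particular, $\E\,e^{-Y}=\Tr[\rho T^{-1}]=\Tr[\sigma]\leq1$.

Let $\Delta(v)=\sigma v\rho^{-1}$. This is a positive definite operator on matrices with the Hilbert--Schmidt inner product. Let $X$ have the spectral distribution of $-\ln\Delta$ in the unit vector $\sqrt\rho$. Completing squares gives
\begin{align}
\E\,\ell(X-y)&=\langle\sqrt\rho,(1+e^y\Delta)^{-1}\sqrt\rho\rangle\nonumber\\
&=\max_v\big\{2\operatorname{Re}\langle v,\sqrt\rho\rangle-\|v\|_2^2-e^y\langle v,\Delta v\rangle\big\}\label{eq:max}\\
&=\min_v\big\{\|\sqrt\rho-v\|_2^2+e^{-y}\langle v,\Delta^{-1}v\rangle\big\}.\label{eq:min}
\end{align}
For the pair $(\rho^{\otimes k},\sigma^{\otimes k})$, the same formulas hold with $S_k$ in place of $X$. Taking $v=Q\sqrt{\rho^{\otimes k}}$ in \eqref{eq:max} gives
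\begin{equation}
\E\,\ell(S_k-y)\geq\Tr[(2Q-Q^2)\rho^{\otimes k}]-e^y\Tr[Q^2\sigma^{\otimes k}].
\end{equation}
Since $Q^2\leq Q$, the last claim of Proposition~\ref{prop:H} yields \eqref{eq:test}.

For \eqref{eq:XY}, take $v=B\sqrt\rho$ in \eqref{eq:min}, where $B=\int_z^{z+1}B_x\,dx$. Positivity of $\int_z^{z+1}(B_x-B)\rho(B_x-B)\,dx$ gives
\begin{equation}
vv^\dagger=B\rho B\leq\int_z^{z+1}B_x\rho B_x\,dx\leq e^{z+1}\sigma .
\end{equation}
Therefore $v^\dagger\sigma^{-1}v\leq e^{z+1}I$, and $\langle v,\Delta^{-1}v\rangle=\Tr[v^\dagger\sigma^{-1}v\rho]\leq e^{z+1}$. Also $(I-B)^2\leq I-B\leq\ell(\ln T-z)$, so that $\|\sqrt\rho-v\|_2^2\leq\E\,\ell(Y-z)$.
\end{IEEEproof}

\section{A state that attains the bound}

Let $d_1=2$, and let $d_j=(d_1+\cdots+d_{j-1})^{j^2}$ for $j\geq2$. On the local spaces $\bigoplus_j\mathbb C^{d_j}$, define
\begin{equation}
|\psi\rangle\coloneqq\sum_{j\geq1}\frac{1}{\sqrt{j(j+1)}}\,|\Phi^{d_j}\rangle .
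\end{equation}
Either party can read the label $j$, and the entanglement entropy is infinite. Nearly all the entanglement of many copies lies in the copies with the largest label, as for sums of very heavy-tailed random variables \cite{Darling}. Lowering that label by one frees enough entanglement to prepare all the other copies. The shift is hard to detect, as in embezzlement \cite{vDH}.

\begin{theorem}\label{thm:example}
If $m\geq n\to\infty$ with $m/n\to r\in[1,\infty)$, then
\begin{equation}
F_\psi(n,m)\to\frac{4r}{(1+r)^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, decompose according to the largest label:
\begin{equation}
|\psi\rangle^{\otimes n}=\sum_j\sqrt{q_n(j)}\,|\psi_{n,j}\rangle,\qquad q_n(j)=\Big(\frac j{j+1}\Big)^n-\Big(\frac{j-1}j\Big)^n .
\end{equation}
The unit vectors $\psi_{n,j}$ have mutually orthogonal supports on each side. Every squared Schmidt coefficient of $\psi_{n,j}$ is at most $1/d_j$. If $j\geq2$ and $j^2\geq m$, then $\psi_{m,j-1}$ has Schmidt rank at most $(d_1+\cdots+d_{j-1})^m\leq d_j$. The Schmidt probabilities of $\psi_{n,j}$ are then majorized by the uniform distribution on $d_j$ points, which is majorized by the Schmidt probabilities of $\psi_{m,j-1}$.

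Fix $L>1$, and let $\mathcal I$ be the set of integers in $[n/L,Ln]$. For large $n$, this majorization holds for all $j\in\mathcal I$. Majorization is preserved by direct sums with the same weights on both sides. By Nielsen's theorem \cite{Nielsen}, LOCC can therefore convert the normalized versions of
\begin{equation}
\sum_{j\in\mathcal I}\sqrt{q_n(j)}\,|\psi_{n,j}\rangle\quad\longrightarrow\quad\sum_{j\in\mathcal I}\sqrt{q_n(j)}\,|\psi_{m,j-1}\rangle
\end{equation}
exactly. Alice tests whether the largest label lies in $\mathcal I$. If it does, the parties apply this conversion, and otherwise they output a product state. Thus
\begin{equation}
\sqrt{F_\psi(n,m)}\geq\sum_{j\in\mathcal I}\sqrt{q_n(j)q_m(j-1)} .
\end{equation}
Uniformly in $x=j/n\in[1/L,L]$, we have $nq_n(j)-x^{-2}e^{-1/x}\to0$ and $nq_m(j-1)-rx^{-2}e^{-r/x}\to0$. So the sum converges to
\begin{equation}
\int_{1/L}^L\sqrt r\,x^{-2}e^{-(1+r)/(2x)}\,dx,
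\end{equation}
which tends to $2\sqrt r/(1+r)$ as $L\to\infty$.
\end{IEEEproof}

\begin{remark}
For each $n$ and $m$, a sufficiently fine truncation of $\psi$ achieves nearly the same fidelity and has nearly the same value of $\delta$. So the leading term of \eqref{eq:main} cannot be lowered in any dimension-independent bound, even one restricted to finite-dimensional states.
\end{remark}

Together, the two theorems give the counterpart of Wilde's inequality for arbitrary units:

\begin{corollary}\label{cor:cycle}
Let $\varepsilon_1,\varepsilon_2\geq0$ with $\varepsilon_1+\varepsilon_2<1$, and set
\begin{equation}
s=\sqrt{\varepsilon_1(1-\varepsilon_2)}+\sqrt{\varepsilon_2(1-\varepsilon_1)},\qquad\Gamma=\frac{1+s}{1-s}.
\end{equation}
For every $\gamma>\Gamma$, there is a constant $c$, depending only on $\gamma$ and $s$, such that
\begin{equation}
E_D^{\varepsilon_2}(\rho|\omega)\leq\gamma\,E_C^{\varepsilon_1}(\rho|\omega)+\frac{c}{\delta(\omega)^2}
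\label{eq:cycle}
\end{equation}
for every state $\rho$ and every entangled state $\omega$. If $0<\gamma<\Gamma$ and $\omega=\psi$, then no constant $c$ makes \eqref{eq:cycle} hold for all $\rho$.
\end{corollary}

\begin{IEEEproof}
Let $\theta_i=\arcsin\sqrt{\varepsilon_i}$. Then $\theta_1+\theta_2<\pi/2$ and $s=\sin(\theta_1+\theta_2)$. Suppose that a cycle turns $\omega^{\otimes n}$ into $\rho$, and $\rho$ into $\omega^{\otimes m}$, with the stated errors. The triangle inequality for the Bures angle gives $F_\omega(n,m)\geq1-s^2=f(\Gamma)$. Choose $c_0$ with $Cc_0^{-1/3}<f(\Gamma)-f(\gamma)$, and put $n'=n+\lceil c_0/\delta(\omega)^2\rceil$. Since $F_\omega(n',m)\geq f(\Gamma)$, Theorem~\ref{thm:main} forces $m<\gamma n'$. This gives \eqref{eq:cycle} with $c=\gamma(c_0+1)$.

Now let $\gamma<\Gamma$. If $s=0$, take $\rho=\psi^{\otimes n}$ with $n$ large. Otherwise choose $r$ with $\max\{1,\gamma\}<r<\Gamma$. By Theorem~\ref{thm:example}, for large $n$, LOCC maps $\psi^{\otimes n}$ to a state within Bures angle $\theta_1+\theta_2$ of $\psi^{\otimes\lfloor rn\rfloor}$. Join optimal purifications of these two states by a great-circle arc. Some point on the arc has a marginal $\rho$ within angle $\theta_1$ of the first state and $\theta_2$ of the second. Then $E_C^{\varepsilon_1}(\rho|\psi)\leq n$ and $E_D^{\varepsilon_2}(\rho|\psi)\geq\lfloor rn\rfloor$, which contradicts \eqref{eq:cycle} for large $n$.
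\end{IEEEproof}

\section{Second law for an arbitrary unit in the asymptotic regime}

The asymptotic yield and cost in the unit $\omega$, and their strong converse versions, are
\begin{align}
E_D(\rho|\omega)&\coloneqq\inf_{\varepsilon}\liminf_{k\to\infty}\tfrac1kE_D^\varepsilon(\rho^{\otimes k}|\omega),&
E_C(\rho|\omega)&\coloneqq\sup_{\varepsilon}\limsup_{k\to\infty}\tfrac1kE_C^\varepsilon(\rho^{\otimes k}|\omega),\\
\widetilde E_D(\rho|\omega)&\coloneqq\sup_{\varepsilon}\limsup_{k\to\infty}\tfrac1kE_D^\varepsilon(\rho^{\otimes k}|\omega),&
\widetilde E_C(\rho|\omega)&\coloneqq\inf_{\varepsilon}\liminf_{k\to\infty}\tfrac1kE_C^\varepsilon(\rho^{\otimes k}|\omega),
\end{align}
where $\varepsilon$ ranges over $(0,1)$ and the value $\infty$ is allowed.

\begin{corollary}
For every state $\rho$ and every entangled state $\omega$, we have $E_D(\rho|\omega)\leq E_C(\rho|\omega)$. In particular, $E_D(\omega|\omega)=E_C(\omega|\omega)=1$.
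\end{corollary}

\begin{IEEEproof}
Apply \eqref{eq:cycle} to $\rho^{\otimes k}$ with $\varepsilon_1=\varepsilon_2=\varepsilon$, divide by $k$, and let $k\to\infty$. As $\varepsilon\to0$, we can let $\gamma\to1$. For $\rho=\omega$, the identity channel shows that $E_C\leq1\leq E_D$.
\end{IEEEproof}

Thus the unlimited replication of \cite{KY} never occurs for entanglement under LOCC. At a fixed error $\varepsilon\in(0,1)$, however, Theorem~\ref{thm:example} gives
\begin{equation}
\lim_{k\to\infty}\tfrac1kE_D^\varepsilon(\psi^{\otimes k}|\psi)=\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},\qquad
\lim_{k\to\infty}\tfrac1kE_C^\varepsilon(\psi^{\otimes k}|\psi)=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}.
\end{equation}
Hence $\widetilde E_D(\psi|\psi)=\infty$ while $\widetilde E_C(\psi|\psi)=0$. No such violation is possible when the unit is the ebit, however heavy the tails of $\rho$ are:

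\begin{theorem}\label{thm:strong}
Every bipartite state $\rho$ on separable Hilbert spaces satisfies
\begin{equation}
\widetilde E_D(\rho|\Phi^2)\leq\widetilde E_C(\rho|\Phi^2).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume that $c\coloneqq\widetilde E_C(\rho|\Phi^2)\ln2$ is finite. Fix $b\in\mathbb N$ and $\lambda\in(0,1)$. Apply Proposition~\ref{prop:spectrum} to $\mathcal T_j(\rho)^{\otimes b}$ to obtain $T_j$, $X^{(j)}$, and $Y^{(j)}$.

We first bound $\E Y^{(j)}$. Since $\Phi^d\leq\sum_i|ii\rangle\langle ii|$, we have $\Tr[K\Phi^d]\leq d\,H(K)$ for $K\geq0$. Suppose that $n$ ebits produce $\rho^{\otimes k}$ with a fixed error $\varepsilon<1$. Truncate each output with $\mathcal T_j$, keep $M=\lfloor k/b\rfloor$ blocks, and apply the test $\{T_j^{\otimes M}\geq e^{t}\}$ with $t=M(\E Y^{(j)}-1)$. By the law of large numbers, the target passes with probability tending to one as $k\to\infty$. The actual output passes with probability at most $2^ne^{-t}$. This must stay bounded away from zero, because the fidelity does. Therefore $\E Y^{(j)}\leq bc+1$ for every $j$.

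Next put $z=\lambda y$ in \eqref{eq:XY} and integrate over $y\geq0$. We use $\int_0^\infty\ell(x-y)\,dy=\ln(1+e^x)$, the bounds $\max\{x,0\}\leq\ln(1+e^x)\leq x+e^{-x}$, and $\E\,e^{-Y^{(j)}}\leq1$. The result is
\begin{equation}
\E\max\{X^{(j)},0\}\leq\mu\coloneqq\frac{bc+2}{\lambda}+\frac e{1-\lambda}\qquad\forall j.
\end{equation}
So a subsequence of the variables $\max\{X^{(j)},0\}$ converges in distribution to some $X^*\geq0$, and $\E X^*\leq\mu$ by Fatou's lemma.

Suppose finally that $\mathcal L$ distills $m$ ebits from $\rho^{\otimes k}$ with a fixed error $\varepsilon<1$. Pad its input to $N=\lceil k/b\rceil$ blocks. Since $h(\Phi^d)=1/d$ for all $d$, we have $H(\Phi^{2^m})=2^{-m}$. Apply \eqref{eq:test} to $\mathcal L^\dagger(\Phi^{2^m})$, compressed to the truncated input spaces, and let $j\to\infty$ along the subsequence with $N$ fixed. As $\ell$ is bounded, continuous, and increasing, we obtain
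\begin{equation}
1-\varepsilon\leq\E\,\ell(X_1^*+\cdots+X_N^*-y)+e^y2^{-m},
\end{equation}
where the $X_i^*$ are independent copies of $X^*$. For $y=N(\mu+1)$, the first term vanishes as $N\to\infty$, by the law of large numbers. Hence $\widetilde E_D(\rho|\Phi^2)\ln2\leq(\mu+1)/b$. Let $b\to\infty$ and then $\lambda\to1$.
\end{IEEEproof}

\section{The sharp bound for normalized trace distance error}

Let $D_\omega(n,m)$ be the infimum of $\frac12\|\mathcal L(\omega^{\otimes n})-\omega^{\otimes m}\|_1$ over LOCC channels, and set
\begin{equation}
\vartheta(r)\coloneqq\max_{v\in[0,1]}(v-v^r).
\end{equation}
For $r>1$, this equals $(r-1)r^{-r/(r-1)}$. In particular, $\vartheta(2)=1/4$.

\begin{theorem}\label{thm:trace}
There is an absolute constant $C'$ such that, for every entangled state $\omega$ and all integers $m\geq n\geq1$,
\begin{equation}
D_\omega(n,m)\geq\vartheta(m/n)-\frac{C'}{(n\,\delta(\omega)^2)^{1/3}}.
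\end{equation}
For the mixed state $\omega=\sum_j\Phi^{d_j}/(j(j+1))$, we have $D_\omega(n,m)\to\vartheta(r)$ whenever $m\geq n\to\infty$ with $m/n\to r\in[1,\infty)$.
\end{theorem}

\begin{IEEEproof}
The function $\vartheta$ is Lipschitz in $\ln r$, because $|v^r\ln v^r|\leq1/e$. Also $\vartheta(1)=0$, and $1-\vartheta(r)=O(r^{-1}\ln r)$ for large $r$. So the reductions in Part~1 of the proof of Theorem~\ref{thm:main} apply again. By \eqref{eq:rank}, the total variation distance between $p$ and $p'$ is at least $\vartheta(R)-\kappa$. Data processing gives the lower bound.

For the example, let $J_n$ be the largest of $n$ independent labels. The parties measure their labels and so hold a copy of $\Phi^{d_{J_n}}$. Set $J'=J_n-1$ if $J_n\geq\sqrt m+1$, and $J'=0$ otherwise. By teleportation, they can prepare any state of the $m$ outputs whose labels are all at most $J'$.

We have $\max_jq_n(j)\to0$ and $\Pr[J_n<\sqrt m+1]\to0$. Writing $v=(j/(j+1))^n$, we therefore have, uniformly in $j\geq0$,
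\begin{equation}
\Pr[J'\leq j]-\Pr[J_m\leq j]\leq v-v^{m/n}+o(1)\leq\vartheta(r)+o(1).
\end{equation}
By \eqref{eq:coupling}, Alice can sample $m$ target labels, with the correct joint distribution, whose maximum exceeds $J'$ with probability at most $\vartheta(r)+o(1)$. Whenever it does not, the parties prepare the corresponding maximally entangled states exactly. The trace distance error is at most the probability of failure.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:trace} also constrains a single copy. Running a one-to-two protocol $n$ times gives $D_\omega(n,2n)\leq nD_\omega(1,2)$. Taking $n$ to be a large constant times $\delta(\omega)^{-2}$ shows that $D_\omega(1,2)\geq c\,\delta(\omega)^2$ for an absolute constant $c>0$. This is a robust, dimension-independent form of the no-cloning theorem of \cite{YHHS}.
\end{remark}

\section{Discussion}

The additive form of the second law in \cite{Wilde} depends on the choice of unit. For an arbitrary entangled unit, a cycle with total infidelity $\varepsilon$ can multiply a large stock by a factor approaching $(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$, and by no more. The reason is classical. Entanglement behaves like a sum of independent positive random variables, and the sums least sensitive to the number of terms are those dominated by their largest term.

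The converse bounds hold for all channels that preserve separability in the presence of ancillas, while the examples need only LOCC. The proofs do not cover the larger class of non-entangling channels, or units that are bipartite channels used adaptively. We have also not tried to optimize the correction $(n\delta^2)^{-1/3}$, and its true order remains open.

\end{document}
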